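# How Often Can Two Subspaces Look Identical? Sharp Bounds on Partial Coordinate Discrepancy

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two different $r$-dimensional subspaces of $\mathbb R^d$ may coincide on a set of coordinates. This paper asks how often that can happen. For subspaces in general position with coherence at most $\mu$, we show that $\ell>r$ random coordinates fail to distinguish them with probability at most $\exp(-\ell\Delta/4\mu)$, where $\Delta$ is the mean squared sine of their principal angles. The constant $4$ is optimal for every $r$, $\ell$ and $\mu$. It follows that $r+1$ rows of the data, with no rotation, suffice in principle to cluster exponentially many well-separated, incoherent subspaces in general position. A version of the bound covers approximate agreement and subspaces not in general position. We also describe the pairs that agree often: their bases differ by a matrix with few nonzero rows plus a matrix of low rank. In general position, the number of differing rows alone determines the partial coordinate discrepancy up to an error $O(1/d+2^{-r})$, and both error terms are needed.**

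## I. Introduction

Subspace clustering groups the columns of a data matrix $\mathbf X$ according to the unknown $r$-dimensional subspaces that contain them [2]. When $\mathbf X$ has many rows, the cheapest way to shrink the problem is to keep a few of them at random. The danger is that two subspaces may coincide on the rows that were kept.

Pimentel-Alarcón, Balzano and Nowak [1] measured this danger by the *partial coordinate discrepancy* $\delta$, the fraction of sets of $r+1$ coordinates on which two subspaces differ. They proved that a generic rotation makes $\delta=1$, so that $r+1$ rows of the rotated data determine the clusters. Rotating, however, requires reading every row. They also suggested that incoherent subspaces with small $\delta$ must be close in angle. Their evidence is an example in which the subspaces coincide on one large set of coordinates.

In this paper we ask how often two given subspaces can look identical when nothing is rotated, and what they must look like if this happens often. We answer the first question with a sharp inequality between $\delta$ and the principal angles, and the second with two structure theorems.

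Earlier guarantees for row sampling go through approximate isometry. Testing a vector against a subspace of coherence $\mu$ uses on the order of $\mu r\log r$ coordinates [3]. Clustering $n$ points from $K$ subspaces uses on the order of $\mu(r\log(rK)+\log n)$ rows [4]. Results on preserving affinities and angles concern random projections to a dimension that is a large multiple of $r$ [5], [6]. None of these applies to $r+1$ raw coordinates, where the restriction map is typically far from an isometry.

We count instead. Our main tool is the random-ordering proof of Bollobás's set-pair inequality [7], [8]. For matroid circuits, the underlying experiment is the game studied in [9]. We combine it with a determinant estimate that brings in the angles.

Our last theorem uses incidence geometry. The closest result there is due to Cardinal, Tóth and Wood [10]. For fixed $r$, they show that $d$ points in $\mathbb R^r$, with at most $k=O(\sqrt d)$ on any hyperplane, have $O(d^r\log k)$ cohyperplanar $(r+1)$-tuples. Under general position we obtain an estimate with no logarithm and with constants independent of $r$.

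### Organization of the paper

Section II gives the model and the main bounds. Section III relates $\delta$ to other distances and states the structure theorems. Section IV contains constructions showing that the results are sharp. The proofs are in Section V.

## II. Model and main results

Let $1\le r<d$, and let $S,S'$ be $r$-dimensional subspaces of $\mathbb R^d$ with orthonormal bases $\mathbf U,\mathbf U'$. Write $[d]=\{1,\dots,d\}$, and let $[d]^\ell$ be the family of its $\ell$-element subsets. A subscript $\omega$ restricts a vector, matrix or subspace to the rows in $\omega$. Probabilities refer to a uniformly random $\omega\in[d]^\ell$. Thus

$$\delta(S,S')=\mathsf P(S_\omega\ne S'_\omega)\qquad\text{with }\ell=r+1 .$$

Let $0\le\phi_1\le\dots\le\phi_r\le\pi/2$ be the principal angles between $S$ and $S'$, and put

$$\Delta(S,S'):=\frac1r\sum_{j=1}^r\sin^2\phi_j=1-\frac1r\|\mathbf U^{\mathsf T}\mathbf U'\|_F^2 .$$

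This is the squared chordal distance, normalized to lie in $[0,1]$. We will use two conditions.

**B1** Both subspaces have coherence at most $\mu$: every row of $\mathbf U$ and $\mathbf U'$ has squared norm at most $\mu r/d$.

**B2** $S$ is in general position: any $r$ rows of $\mathbf U$ are linearly independent.

Necessarily $\mu\ge1$. Condition **B2** holds for almost every $S$. It places no restriction on $S'$, which may be chosen adversarially once $S$ is known.

**Theorem 1.** *Let **B1** and **B2** hold, and let $r<\ell\le d$. Then*

$$\mathsf P(S_\omega=S'_\omega)\le\exp\Big(-\frac{\ell\,\Delta(S,S')}{4\mu}\Big).\tag{1}$$

*For every fixed $r$, $\ell$ and $\mu$, the constant $4$ is the smallest that works for all $d$.*

**Remark 1.** Subspaces in general position agree on every set of $r$ coordinates. The direct argument therefore spends $r$ coordinates aligning two bases and uses the rest as tests. This gives $\ell-r$ in place of $\ell$ in (1), which is a single test when $\ell=r+1$. Theorem 1 says that once one extra coordinate is observed, all $r+1$ count. For instance, orthogonal subspaces satisfying **B1** and **B2** have $\delta\ge1-e^{-(r+1)/4\mu}$.

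For clustering we use the data model of [1], with subspaces $S^1,\dots,S^K$.

**A1** The columns of $\mathbf X$ are independent, and each has a density on its own subspace.

**A2** Each subspace contributes at least $r+1$ columns.

**Corollary 1.** *Consider families of $K$ subspaces in general position, with coherence at most $\mu$ and pairwise $\Delta\ge\Delta_0>0$.*

*(i) Let **A1** and **A2** hold, and let $0<\xi<1$. If*

$$d\ \ge\ \ell\ \ge\ \max\Big\{r+1,\ \frac{4\mu}{\Delta_0}\log\frac{K^2}{\xi}\Big\},$$

*then $\mathbf X_\omega$ determines the clusters with probability at least $1-\xi$.*

*(ii) Let $\Delta_0\le1/2$ and let $K$ be even. If $\ell\le\max\{r,\ (2\mu/\Delta_0)\log(K/2)\}$, then for some $d$ there is such a family in which two subspaces coincide on $\omega$ with probability greater than $1/2$.*

In particular, the minimum of $r+1$ rows suffices without rotation for up to $\sqrt\xi\,e^{(r+1)\Delta_0/8\mu}$ subspaces. As in [1], this is an information-theoretic statement. Unlike [4], it does not provide an efficient algorithm.

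Theorem 1 follows from a bound that needs neither general position nor exact agreement. Let $\theta(T,T'):=\|\mathbf P_T-\mathbf P_{T'}\|_2$, where $\mathbf P$ denotes orthogonal projection. For subspaces of equal dimension, this is the principal angle distance used in [1].

**Definition 1.** *Let $0<\eta\le1$. A set $\omega$ is* $\eta$-redundant *for $S$ if every canonical vector of $\mathbb R^\omega$ is at distance at least $\eta$ from $S_\omega$. It is* redundant *if this holds for some $\eta>0$.*

Redundancy means that, on $S$, each observed coordinate is a linear function of the other observed coordinates. Under **B2**, every set of more than $r$ coordinates is redundant, since no nonzero vector of $S$ has $r$ zero entries.

**Theorem 2.** *Let **B1** hold. Let $1\le\ell\le d$ and $\varepsilon\ge0$, with $2\ell^2\varepsilon^2<\eta^2$. Then the probability that $\omega$ is $\eta$-redundant for $S$ and $\theta(S_\omega,S'_\omega)\le\varepsilon$ is at most*

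$$\Big(1-\frac{2\ell^2\varepsilon^2}{\eta^2}\Big)^{-1}\prod_{j=1}^r\Big(1+\frac{\ell(1-\cos\phi_j)}{2\mu r}\Big)^{-1}.\tag{2}$$

*If $\ell\le2\mu r$, and in particular if $\ell=r+1$, the product over $j$ is at most $\exp(-\ell\Delta/4\mu)$.*

So allowing agreement up to distance $\eta/(2\ell)$ costs only a factor of $2$ in the bound.

## III. About δ and the structure of agreeing subspaces

Since $\theta^2\le r\Delta$, Theorem 1 gives

$$\theta(S,S')^2\le\sum_{j=1}^r\sin^2\phi_j\le4\mu\log\frac1{1-\delta(S,S')}.\tag{3}$$

Under **B2**, this proves the relation between $\delta$ and $\theta$ suggested in [1], with no dependence on $r$ or $d$. Example 2 below shows that (3) fails badly without **B2**.

We now drop incoherence and ask why two subspaces would agree often. One reason is that their bases differ in few rows. Another is that they share most of their directions. The next theorem shows that every pair that often agrees on redundant sets is a combination of these two cases.

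**Theorem 3.** *Let $S,S'$ be arbitrary and $1\le\ell\le d$. Suppose that, with probability $\alpha>0$, the set $\omega$ is redundant for $S$ and $S_\omega=S'_\omega$. Then there are bases $\mathbf V,\mathbf V'$ of $S,S'$ with $\mathbf V'-\mathbf V=\mathbf L+\mathbf R$, where $\mathbf R$ has $k$ nonzero rows and*

$$\operatorname{rank}\mathbf L+\frac{\ell k}{d}\le\log_2\frac1\alpha .$$

Under **B2** and with $\ell=r+1$, we have $\alpha=1-\delta$. The conclusion is nontrivial even when $\alpha$ is exponentially small in $r$.

When agreement is more frequent, the low-rank term disappears and we obtain a formula. Let $h(S,S')$ be the least number of rows in which a basis of $S$ can differ from a basis of $S'$.

**Theorem 4.** *There is an absolute constant $C$ such that, whenever **B2** holds and $h=h(S,S')$,*

$$0\ \le\ 1-\delta(S,S')-\frac{\binom{d-h}{r+1}}{\binom d{r+1}}\ \le\ C\Big(\frac1d+2^{-r}\Big).\tag{4}$$

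The simulations in [1] build subspaces by redrawing a few rows of a Gaussian basis, and equation (3) of that paper computes $\delta$ for this model. Theorem 4 shows that the same formula holds, up to a small error, for every pair satisfying **B2**.

In particular, if $1-\delta\ge2C(1/d+2^{-r})$, then

$$h\le\frac d{r+1}\log\frac2{1-\delta}.$$

For example, when $r$ is large, subspaces that agree on one percent of all $(r+1)$-sets coincide outside a single set of at most $6d/r$ coordinates.

## IV. Extremal examples

All three examples use bandlimited signals. Let $\mathbf f_r(s)\in\mathbb R^r$ list the functions $\sqrt2\cos ms$ and $\sqrt2\sin ms$ for positive $m\in\{r-1,r-3,\dots\}$, together with $1$ if $r$ is odd. Then $\|\mathbf f_r(s)\|^2=r$.

A nonzero combination of these functions is $e^{-\mathrm i(r-1)s}$ times a polynomial of degree less than $r$ in $e^{2\mathrm is}$. It therefore has at most $r-1$ zeros modulo $\pi$. Hence any $r$ vectors $\mathbf f_r(s)$ with arguments distinct modulo $\pi$ are independent.

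For $N\ge r$, let $\mathbf H_N(\tau)$ have rows $\mathbf f_r(\tau+\pi i/N)/\sqrt N$, for $i\in[N]$. Its columns are orthonormal by discrete Fourier orthogonality.

**Example 1** (The constant $4$ is optimal). Let $\mu\ge1$, and let $p$ be rational with $0<\mu p\le1/2$. Take $d$ such that $pd\ge r$ is an integer, and set

$$\mathbf U=\begin{bmatrix}\sqrt{\mu p}\,\mathbf H_{pd}(1)\\ \sqrt{1-\mu p}\,\mathbf H_{d-pd}(0)\end{bmatrix}.$$

Obtain $\mathbf U'$ by negating the top block. Both subspaces are in general position and have coherence $\mu$. Since $\mathbf U^{\mathsf T}\mathbf U'=(1-2\mu p)\mathbf I$, we have $\Delta=4\mu p(1-\mu p)$.

The subspaces agree whenever $\omega$ misses the top block. As $d\to\infty$, this has probability tending to $(1-p)^\ell$. If (1) held with $c>0$ in place of $4$, then

$$-\log(1-p)\ge 4p(1-\mu p)/c .$$

Letting $p\to0$ gives $c\ge4$.

Now take $\mu=1$, $p=1/2$ and $d>4r$. The subspaces agree on each half of the coordinates. Two bases that share $r$ rows in one half share that whole half and no other row, so $h=d/2$. The other half contributes $2^{-r-1}-o(1)$ to the difference in (4) as $d\to\infty$. Thus the term $2^{-r}$ is needed.

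**Example 2** (General position is needed). Take the column space of $\mathbf H_{2r}(0)$ and its orthogonal complement in $\mathbb R^{2r}$. Both have coherence $1$. The complement is also in general position, because a nonzero vector in it with $r$ zero entries would give a dependence among $r$ rows of $\mathbf H_{2r}(0)$.

Repeat every coordinate $M$ times. The resulting subspaces are still orthogonal and have coherence $1$. A set of $r+1$ coordinates containing a repeat sees at most $r$ original coordinates, so the subspaces agree on it. Therefore

$$\limsup_{M\to\infty}\delta\le\prod_{i=1}^r\Big(1-\frac i{2r}\Big)\le e^{-(r+1)/4}.$$

**Example 3** (The term $1/d$ is needed). This is a trigonometric form of the higher-dimensional orchard construction [11]. Let $d\ge\max\{5,r+3\}$, $s_i=\pi i/d$ and $\mathbf U=\mathbf H_d(0)$. Let $a$ be the most common residue modulo $d$ of $\sum_{i\in\omega}i$ over $\omega\in[d]^{r+1}$. Put

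$$g(s)=\cos\big((r+1)(s-\pi/2)-\pi a/d\big),\qquad \mathbf x=(g(s_i))_{i\in[d]} .$$

Obtain a basis of $S'$ by adding a small nonzero multiple of $\mathbf x$ to the first column of $\mathbf U$, keeping general position. For $|F|\ge r$, we have $S_F=S'_F$ exactly when $\mathbf x_F\in S_F$.

Suppose $\sum_{i\in\omega}i\equiv a\pmod d$. Then $\prod_{i\in\omega}\sin(s-s_i)$ equals $\pm2^{-r}g(s)$ plus a combination of the entries of $\mathbf f_r(s)$. Evaluating at the $s_i$ with $i\in\omega$ gives $\mathbf x_\omega\in S_\omega$. Hence $1-\delta\ge1/d$.

On the other hand, $g$ minus any combination of the entries of $\mathbf f_r$ is a nonzero combination of the entries of $\mathbf f_{r+2}$. It has at most $r+1$ zeros modulo $\pi$, so the subspaces agree on no set of $r+2$ coordinates. Thus $h=d-r-1$, and the difference in (4) is at least

$$\frac1d-\binom d{r+1}^{-1}\ge\frac1{2d}.$$

Taking $d=2r$ large also shows that $\mathbf L$ cannot be omitted from Theorem 3.

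## V. Proofs

### A counting lemma

Let $\mathcal C\subseteq[d]^\ell$. Say that $J\subseteq[d]\setminus\omega$ *isolates* $\omega\in\mathcal C$ if $\omega$ is the only member of $\mathcal C$ contained in $\omega\cup J$. Define

$$w_m:=\prod_{i=0}^{m-1}\frac{\ell+i}{d-\ell-i}\ \ge\ \Big(\frac\ell d\Big)^m,\qquad Z(\omega):=\sum_{J\text{ isolates }\omega}w_{|J|}.$$

The next lemma is a form of the argument in [7], [8]; see also [9].

**Lemma 1.** *If $Z(\omega)\ge z>0$ for all $\omega\in\mathcal C$, then $|\mathcal C|/\binom d\ell\le1/z$.*

*Proof.* Order $[d]$ uniformly at random. For $J$ isolating $\omega$, consider the event that the shortest initial segment containing $\omega$ is $\omega\cup J$. With $m=|J|$, its probability is

$$\frac{\ell}{\ell+m}\binom d{\ell+m}^{-1}=w_m\binom d\ell^{-1}.$$

If the events for $(\omega,J)$ and $(\omega',J')$ both occur, the longer segment contains both $\omega$ and $\omega'$. Isolation gives $\omega=\omega'$, and then $J=J'$. So the events are disjoint, and $\sum_{\omega\in\mathcal C}Z(\omega)\le\binom d\ell$. □

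### Proof of Theorem 2

Let $\mathcal C$ consist of the $\eta$-redundant sets $\omega\in[d]^\ell$ with $\theta(S_\omega,S'_\omega)\le\varepsilon$. Put

$$\mathbf W=\sqrt{\frac d{2\mu r}}\,[\,\mathbf U\ \ \mathbf U'\,],\qquad\gamma=\varepsilon\sqrt{\ell/2},\qquad\zeta=2\gamma/\eta .$$

The rows of $\mathbf W$ have norm at most $1$. The eigenvalues of $\mathbf W^{\mathsf T}\mathbf W$ are $\frac d{2\mu r}(1\pm\cos\phi_j)$.

Let $\omega\in\mathcal C$, and let $\mathbf a\perp S_\omega$ be a unit vector. Then $\mathbf a^{\mathsf T}\mathbf U_\omega=\mathbf 0$ and

$$\|\mathbf a^{\mathsf T}\mathbf U'_\omega\|\le\|\mathbf P_{S'_\omega}\mathbf a\|\,\|\mathbf U'_\omega\|_F\le\varepsilon\sqrt{\ell\mu r/d}.$$

Consequently

$$\|\mathbf a^{\mathsf T}\mathbf W_\omega\|\le\gamma.\tag{5}$$

We fix $\omega\in\mathcal C$ and bound $Z(\omega)$ from below.

*Step 1: a residual matrix.* The matrix $\mathbf U_\omega^{\mathsf T}\mathbf W_\omega$ is $r\times2r$. Choose $\mathbf Q\in\mathbb R^{2r\times r}$ with orthonormal columns in its kernel, and let $\mathbf E=\mathbf W\mathbf Q$. The rows of $\mathbf E$ have norm at most $1$. The columns of $\mathbf E_\omega$ are orthogonal to $S_\omega$, so (5) gives $\|\mathbf E_\omega\|_2\le\gamma$.

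By Cauchy interlacing, the $j$th smallest eigenvalue of $\mathbf E^{\mathsf T}\mathbf E$ is at least $\frac d{2\mu r}(1-\cos\phi_j)$. Hence

$$\det\Big(\mathbf I+\frac\ell d\mathbf E^{\mathsf T}\mathbf E\Big)\ge\prod_{j=1}^r\Big(1+\frac{\ell(1-\cos\phi_j)}{2\mu r}\Big).\tag{6}$$

*Step 2: well-conditioned rows isolate $\omega$.* Call $J\subseteq[d]$ *good* if it is empty or $\lambda_{\min}(\mathbf E_J\mathbf E_J^{\mathsf T})>\zeta^2$. A good set is disjoint from $\omega$, because the rows of $\mathbf E_\omega$ have norm at most $\gamma\le\zeta$.

Suppose $J$ is good and $\omega\cup J$ contains some $\omega'\in\mathcal C$ other than $\omega$. Pick $i\in\omega'\cap J$. By redundancy there is a unit vector $\mathbf a\perp S_{\omega'}$ with $a_i\ge\eta$. Extend it by zeros to $\mathbb R^d$. Applying (5) to $\omega'$ gives

$$\gamma\ \ge\ \|\mathbf a^{\mathsf T}\mathbf E\|\ \ge\ \|\mathbf a_J^{\mathsf T}\mathbf E_J\|-\|\mathbf a_\omega^{\mathsf T}\mathbf E_\omega\|\ >\ \zeta\eta-\gamma=\gamma,$$

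a contradiction. So every good set isolates $\omega$.

*Step 3: there are many good sets.* Let $g_m$ count the good sets of size $m$. Write

$$D_J=\det(\mathbf E_J\mathbf E_J^{\mathsf T}),\qquad v_m=\sum_{|J|=m}D_J,$$

with $D_\emptyset=1$. Expansion in principal minors gives $\sum_mv_mx^m=\det(\mathbf I+x\mathbf E^{\mathsf T}\mathbf E)$.

Hadamard's inequality gives $D_J\le1$ for every $J$. If $J$ is not good, the smallest eigenvalue of $\mathbf E_J\mathbf E_J^{\mathsf T}$ is at most $\zeta^2$. The product of its other eigenvalues is at most the sum of its principal minors of order $|J|-1$. Thus $D_J\le\zeta^2\sum_{i\in J}D_{J\setminus\{i\}}$. Summing over $J$,

$$v_m\le g_m+\zeta^2d\,v_{m-1}\qquad(m\ge1).$$

Multiply by $(\ell/d)^m$ and sum, using $v_0=g_0=1$. This gives

$$Z(\omega)\ \ge\ \sum_mg_m\Big(\frac\ell d\Big)^m\ \ge\ (1-\ell\zeta^2)\det\Big(\mathbf I+\frac\ell d\mathbf E^{\mathsf T}\mathbf E\Big).$$

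Since $\ell\zeta^2=2\ell^2\varepsilon^2/\eta^2$, Lemma 1 and (6) prove (2).

Finally, suppose $c:=\ell/(2\mu r)\le1$, and write $y=1-\cos\phi_j$. Then

$$\log(1+cy)\ge cy-\frac{c^2y^2}2\ge\frac c2(2y-y^2)=\frac c2\sin^2\phi_j .$$

Summing over $j$ proves the last assertion. □

### Proof of Theorem 1

Under **B2**, all the finitely many sets in $[d]^{r+1}$ are $\eta$-redundant for a common $\eta>0$. Theorem 2 with $\varepsilon=0$ proves (1) for $\ell=r+1$.

For larger $\ell$ we use a theorem of Bollobás and Thomason [12]: if a family of subsets of $[d]$ is closed under taking subsets and contains a fraction $p_k$ of the $k$-sets, then $p_k^{1/k}$ is nonincreasing in $k$. The family $\{\omega:S_\omega=S'_\omega\}$ is closed under taking subsets. Hence $p_\ell\le p_{r+1}^{\ell/(r+1)}$, which gives (1). Example 1 proves optimality. □

### Proof of Corollary 1

(i) By Theorem 1 and a union bound, with probability at least $1-\xi$ the restrictions $S^k_\omega$ are pairwise distinct. Each has dimension $r$, and each restricted column has a density on its restricted subspace.

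Any $r+1$ columns of $\mathbf X_\omega$ from one subspace are dependent. Now take $r+1$ columns that include $\mathbf x$ and $\mathbf y$ from different restricted subspaces $T$ and $T'$. Almost surely the $r$ columns other than $\mathbf y$ are independent, since each avoids any given space of dimension less than $r$. Almost surely $\mathbf x\notin T'$, so their span meets $T'$ in a proper subspace of $T'$. The column $\mathbf y$ almost surely avoids it.

Thus $r+1$ columns are dependent exactly when they belong to one cluster. By **A2**, this determines the clusters.

(ii) If $\ell\le r$, every restriction equals $\mathbb R^\ell$, so any admissible family works, including the one constructed next.

Let $M=K/2$. Choose a rational $p$ slightly below $\Delta_0/(3\mu)$. Since $\mu p\le1/6$, we can arrange that

$$4\mu p(1-\mu p)\ge\Delta_0,\qquad-\log(1-p)\le\Delta_0/(2\mu).$$

Take $M$ copies of the pair in Example 1, and apply an independent, uniformly random signed permutation of the coordinates to each pair. This preserves coherence and general position. For orthonormal bases $\mathbf V,\mathbf V'$ from different pairs, with rows $\mathbf v_i,\mathbf v'_i$, averaging over signs gives

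$$\mathsf E\|\mathbf V^{\mathsf T}\mathbf V'\|_F^2=\mathsf E\sum_i\|\mathbf v_i\|^2\|\mathbf v'_i\|^2\le\mu r^2/d .$$

So the family has pairwise $\Delta\ge\Delta_0$ with probability tending to $1$ as $d\to\infty$.

Suppose $\ell\le(2\mu/\Delta_0)\log M$. A fixed $\omega$ misses the negated rows of each pair independently, with probability tending to $(1-p)^\ell\ge1/M$. It therefore separates all pairs with probability at most $1/e+o(1)$. Averaging over $\omega$ shows that, for large $d$, some outcome of the construction has the required properties. □

### Proof of Theorem 3

Let $\sigma$ be the minimum of $\operatorname{rank}\mathbf L+\ell k/d$ over all bases and decompositions as in the statement. Let $\mathcal C$ be the family of redundant $\ell$-sets on which the subspaces agree.

Fix $\omega\in\mathcal C$. Lift one basis of $S_\omega=S'_\omega$ to each subspace, and complete both lifts with vectors vanishing on $\omega$. This gives bases $\mathbf V,\mathbf V'$ whose difference $\mathbf E=\mathbf V'-\mathbf V$ satisfies $\mathbf E_\omega=\mathbf 0$.

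Every set $J$ of independent rows of $\mathbf E$ isolates $\omega$. Otherwise some $\omega'\in\mathcal C$ inside $\omega\cup J$ contains an index $i\in J$. Redundancy gives a vector $\mathbf a$ supported on $\omega'$, orthogonal to both subspaces, with $a_i\ne0$. Then $\mathbf 0=\mathbf a^{\mathsf T}\mathbf E=\mathbf a_J^{\mathsf T}\mathbf E_J$, contradicting independence.

Take any $j$ independent rows of $\mathbf E$, and suppose $k$ rows lie outside their span. Placing those $k$ rows in $\mathbf R$ and the rest in $\mathbf L$ shows that $k\ge(\sigma-j)d/\ell$. Choosing rows one at a time, we find at least $\binom\sigma m(d/\ell)^m$ independent sets of each size $m\le\lceil\sigma\rceil$. Therefore

$$Z(\omega)\ge\sum_{m=0}^{\lceil\sigma\rceil}\binom\sigma m\ge2^\sigma .$$

The last step is Taylor's theorem, since the derivative of $(1+x)^\sigma$ of order $\lceil\sigma\rceil+1$ is nonpositive on $[0,1]$. Lemma 1 gives $\alpha\le2^{-\sigma}$. □

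### Proof of Theorem 4

We need two known estimates, and include their short proofs. The first is a standard packing bound. The second is a form of the point–plane incidence bound of Edelsbrunner, Guibas and Sharir [13]. All implied constants are absolute.

**Lemma 2.** *Suppose some subsets of an $N$-set each have at least $t$ elements, and any two share at most $q$ elements. If $t^2\ge2qN$, their sizes sum to at most $2N$.*

*Proof.* Let the sum be $\Sigma$, so there are at most $\Sigma/t$ sets. Let $n_x$ count the sets containing $x$. Then

$$\frac{\Sigma^2}N\le\sum_xn_x^2\le\Sigma+\frac{q\Sigma^2}{t^2}\le\Sigma+\frac{\Sigma^2}{2N}.\qquad\square$$

**Lemma 3.** *Consider $N$ planes in $\mathbb R^3$, any three of which meet in exactly one point. For $t\ge4$, the number of points on at least $t$ planes is $O(N^3/t^5+N/t)$.*

*Proof.* Call these points rich. Two points lie on at most two common planes. If $t^2\ge4N$, Lemma 2 gives at most $2N/t$ rich points.

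Otherwise put $\rho=8N/t^2\in(2,N/2]$. The cutting lemma [14] states that, for $1<\rho<N$, space can be subdivided into $O(\rho^3)$ possibly unbounded simplices, the interior of each meeting at most $N/\rho$ planes.

Consider a relatively open face of positive dimension of one simplex, including the interior itself. A plane meeting this face either contains it or crosses the interior of the simplex. At most two planes contain it, so at most $t^2/8+2\le t^2/4$ planes meet it. By Lemma 2, the face holds at most $t/2$ rich points. There are $O(\rho^3)$ faces and vertices, hence $O(\rho^3t)=O(N^3/t^5)$ rich points. □

*Blocks.* Let $\mathbf u_i,\mathbf u'_i$ be the rows of $\mathbf U,\mathbf U'$. For an invertible $r\times r$ matrix $\mathbf B$, put

$$F_{\mathbf B}=\{i:\mathbf u'_i=\mathbf u_i\mathbf B\}.$$

Call this set a *block* if it has more than $r$ elements. By **B2**, any $r$ elements of a block determine $\mathbf B$. So there are finitely many such matrices, and distinct blocks share at most $r-1$ elements.

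The subspaces agree on $\omega\in[d]^{r+1}$ exactly when $\omega$ lies in a block, and that block is unique. If there are no blocks, then $\delta=1$ and $d-h\le r$, so (4) holds. Otherwise a largest block has $d-h$ elements. Remove one largest block, and call the remaining family $\mathcal F$. The difference in (4) is

$$\kappa:=\mathsf P(\omega\text{ lies in a block of }\mathcal F)\ge0 .$$

Comparing any $F\in\mathcal F$ with the removed block gives

$$2|F|\le d+r-1.\tag{7}$$

We may assume $\mathcal F$ is nonempty. By enlarging $C$, we may also assume that $r\ge3$ and that $d$ exceeds any fixed constant.

*The case $r\ge d/2$.* Apply Lemma 1 to the sets counted by $\kappa$. If $\omega\subseteq F\in\mathcal F$ and $i\notin F$, then $\{i\}$ isolates $\omega$. Indeed, any other $(r+1)$-subset of $\omega\cup\{i\}$ contains $i$ and $r$ elements of $F$, so it lies in no block. By (7),

$$Z(\omega)\ge1+\frac{(r+1)(d-|F|)}{d-r-1}\ge\frac{r+3}2 .$$

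Hence $\kappa\le4/d$.

From now on let $r<d/2$. Call $F\in\mathcal F$ *small* if $|F|-r\le d^{2/3}$, and *large* otherwise. Draw the elements of $\omega$ one at a time.

*Small blocks.* Choose $\mathbf z\in\mathbb R^r$ that is not orthogonal to any of the finitely many nonzero vectors $\mathbf u'_i-\mathbf u_i\mathbf B$, where $F_{\mathbf B}$ is a block. Define hyperplanes

$$\Pi_i=\{\mathbf b\in\mathbb R^r:\mathbf u_i\mathbf b=\mathbf u'_i\mathbf z\}.$$

By **B2**, any $r$ of them meet in exactly one point. Also $F_{\mathbf B}=\{i:\mathbf B\mathbf z\in\Pi_i\}$, so distinct blocks give distinct points.

Condition on the set $A$ of the first $r-3$ elements of $\omega$. The intersection $\bigcap_{i\in A}\Pi_i$ is a three-dimensional affine space. The other $N=d-r+3$ hyperplanes cut it in planes satisfying the hypothesis of Lemma 3. A block $F\supseteq A$ gives a point on exactly $|F|-r+3$ of these planes.

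Group the small blocks according to the dyadic interval $[t,2t)$ containing this number. The conditional probability that $\omega$ lies in a small block is at most

$$\binom N4^{-1}\sum_{\substack{t=4,8,16,\dots\\ t\le d^{2/3}+3}}(2t)^4\,O\Big(\frac{N^3}{t^5}+\frac Nt\Big)=O\Big(\frac{N^3+Nd^2}{N^4}\Big)=O\Big(\frac1d\Big),$$

because $d/2\le N\le d$.

*Large blocks.* Let $q=\min\{r,\lceil\log_2d\rceil\}$. Condition instead on the set $A$ of the first $r-q$ elements, and now put $N=d-r+q$. For large blocks $F\supseteq A$, the sets $F\setminus A$ have more than $d^{2/3}$ elements and pairwise intersections of size less than $q$. For large $d$ we have $d^{4/3}\ge2qN$, so Lemma 2 gives $\sum_F|F\setminus A|\le2N$.

By (7), each $|F\setminus A|\le(N+q)/2$. The conditional probability that $\omega$ lies in a large block is therefore at most

$$\sum_F\Big(\frac{|F\setminus A|}N\Big)^{q+1}\le2\Big(\frac{N+q}{2N}\Big)^q\le2^{1-q}e^{q^2/N}=O\Big(2^{-r}+\frac1d\Big).$$

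Averaging the two conditional bounds and adding them proves (4). □
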